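# The Worst-Case Stability Price of Diagonal Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with activation slopes in $[0,\mu]$ can be certified stable by exponentially many vertex LMIs, or by one small LMI with diagonal multipliers. The *stability price* is the ratio of the largest $\mu$ that each test certifies. We determine its worst case. For a block-multiplier certificate it equals the number of blocks, so for diagonal multipliers it equals the number $m$ of neurons. A single two-state system comes arbitrarily close to this value for all partitions at once. For leaky networks that retain a fraction $\rho$ of their state per step, the worst case over all widths is an explicit constant $\vartheta(\rho)$. It equals $\pi/2$ at $\rho=0$ and diverges like $(1-\rho)^{-1/3}$. Both laws are also computational thresholds. Improving on $\vartheta(\rho)$ is NP-hard at every fixed rational $\rho$, and no polynomial-time method guarantees a factor $m^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

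## 1 Introduction

Semidefinite stability tests for neural dynamics usually attach one scalar multiplier to each neuron. *The Price of Diagonal Multipliers in Neural Network Certificates* (Anonymous, 2027) measures the resulting loss against the vertex LMIs and places a hierarchy of block multipliers between the two tests. Its printed example proves a stability price of at least $14/13$. The largest stability price among its 900 random systems is $1.203$.

We ask how large this price can be, and what a given partition into blocks guarantees.

The matrix cube theorem suggests the answer $\pi/2$. However, that theorem shrinks an uncertainty interval about its *midpoint*. Shrinking $[0,\mu]$ in this way removes the slope $0$, so the resulting certificate covers neither ReLU nor a saturating activation. The stability price shrinks the interval towards its *endpoint*, and it obeys different laws.

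Table 1: Worst-case stability prices.

| systems | multipliers | supremum of the price |
|---|---|---|
| arbitrary | partition into $q$ blocks | $q$ |
| arbitrary, $m$ neurons | diagonal | $m$ |
| $A=\rho I$, any width | diagonal, or blocks of bounded size | $\vartheta(\rho)$ |
| $A=\rho I$, $m$ neurons | diagonal | $\Theta(\min\{m,(1-\rho)^{-1/3}\})$ |

**Contributions and significance.**

- *A width law* (§4). We find the worst case at every level of the block hierarchy (Theorem 3). No rule for selecting the blocks improves the guarantee.
- *A leak law* (§5). Fixing the leak makes the price independent of width, and we find the sharp constant (Theorem 4). Together the two laws give the correct order for every width and leak (Proposition 5).
- *Optimality among efficient methods* (§6). The hardness results cover every polynomial-time sound stability test, whether or not it uses multipliers or quadratic Lyapunov functions (Theorem 6).

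## 2 Related work

**Neural network certificates.** The price and the block hierarchy are those of Anonymous (2027). Losslessness of a single full block is due to Scherer (2001). For one hidden layer and scalar output, Wang et al. (2022) show that LipSDP approximates the slope-box Lipschitz bound within $\sqrt{\pi/2}$. That result keeps the slopes fixed and compares gains.

**Matrix cubes.** Ben-Tal & Nemirovski (2002) prove the factor $\pi/2$ for centred boxes with perturbations of rank at most two, and Helton et al. (2019) prove its sharpness. Our upper bound for leaky networks builds on the Gaussian argument of Ben-Tal & Nemirovski.

The closest precedent for the width law is Passer et al. (2018), who show that $[0,1]^m$ has dilation constant $m$. A related $1/m$ threshold occurs for lossy quantum measurements (Skrzypczyk & Cavalcanti, 2015). The averaging argument in Theorem 3(i) is the standard one from this literature. Dilation constants concern a fixed matrix pencil with coefficients of arbitrary rank. Our lower bound uses rank-one neurons and must defeat every Lyapunov matrix and every partition.

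**Hardness.** Nemirovski (1993) proved NP-hardness of several robust stability problems. Our reductions start from Feige & Reichman (2006) and from the label-cover subspaces of Briët et al. (2017), who build on Guruswami et al. (2016).

## 3 Preliminaries and problem statement

**Notation.** We write $|x|_P^2=x^\top Px$, $\|\cdot\|_P$ for the induced norm, $\operatorname{sym}M=(M+M^\top)/2$, and $t_+=\max(t,0)$.

**Systems.** Consider
$$x^+=Ax+Bf(C^\top x),$$
where $A$ is Schur and $B,C$ have columns $b_j,c_j$ for $j\le m$. The activation acts coordinatewise and lies in the sector $[0,\mu]$. The system is a *leaky network* if $A=\rho I$ with $0\le\rho<1$.

Put $A_K=A+BKC^\top$ for $K=\operatorname{diag}(k)$, $k\in[0,\mu]^m$. Maximizing over each $k_j$ gives
$$\max_K\,y^\top A_Kx=y^\top Ax+\mu\sum_j\big((b_j^\top y)(c_j^\top x)\big)_+. \tag{1}$$

**Certificates.** A *vertex certificate* at $\mu$ is a matrix $P\succ0$ with $\|A_K\|_P<1$ at all vertices of the box, and hence throughout it.

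For a set $S$ of neurons, a quadratic form $\Pi_S(f_S,\sigma_S)$ is *admissible* if $\Pi_S(f_S,0)\le0$ and $\Pi_S(K_S\sigma_S,\sigma_S)\ge0$ for all vertex gains $K_S$. By concavity, the second inequality then holds throughout the box. For a partition $\mathcal P$, a *$\mathcal P$-certificate* consists of $P\succ0$ and admissible forms with
$$|Ax+Bf|_P^2-|x|_P^2+\sum_{S\in\mathcal P}\Pi_S(f_S,C_S^\top x)<0\qquad\text{for }(x,f)\ne0. \tag{2}$$
A *diagonal certificate* uses the forms $\lambda_jf_j(\mu\sigma_j-f_j)$ with $\lambda_j\ge0$.

Diagonal and singleton certificates are equally strong. Indeed, an admissible singleton form is a nonnegative combination of $w=f(\mu\sigma-f)$, $\mu f\sigma$ and $\mu\sigma(\mu\sigma-f)$ (Anonymous, 2027, Theorem 5(iii)). The last two equal $w+f^2$ and $w+(\mu\sigma-f)^2$, and dropping the squares preserves (2).

**Problem statement.** Each type of certificate remains feasible when $\mu$ decreases. Let $\bar\mu_{\rm diag}$, $\bar\mu(\mathcal P)$ and $\bar\mu_{\rm vx}$ be the suprema of the certified values. Let $\bar\mu_{\rm lin}$ be the supremum of the $\mu$ for which every $A_K$ is Schur. Then
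$$\bar\mu_{\rm diag}\le\bar\mu(\mathcal P)\le\bar\mu_{\rm vx}\le\bar\mu_{\rm lin}.$$
We seek the supremum of the *price* $\bar\mu_{\rm vx}/\bar\mu(\mathcal P)$ over systems with finite margins.

We use two tools, one that supplies certificates and one that excludes them.

**Lemma 1 (One block is lossless; Scherer, 2001).** *If $P$ is a vertex certificate at $\mu$, then (2) holds for the one-block partition, with the same $P$ and some admissible form.*

**Lemma 2 (Obstruction).** *Suppose $\Sigma\succ0$ and vectors $u_1,\dots,u_m$ satisfy*
$$\sum_{j\in S}u_ju_j^\top\preceq\Sigma\quad(S\in\mathcal P),\qquad \operatorname{sym}\Big[(A-I)\Sigma+\mu\sum_j(c_j^\top u_j)\,b_ju_j^\top\Big]\succeq0. \tag{3}$$
*Then $\bar\mu(\mathcal P)\le\mu$.*

## 4 The price of a partition

**Theorem 3 (Width law).** *(i) Every system and every partition satisfy $\bar\mu_{\rm vx}\le|\mathcal P|\,\bar\mu(\mathcal P)$.*

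*(ii) For every $m\ge2$ and $0<\eta<1/3$, there is a system with two states, $m$ neurons and diagonal $A$ such that*
$$\bar\mu_{\rm vx}\ge1-\eta,\qquad \bar\mu(\mathcal P)\le\frac1{|\mathcal P|-3\eta}\quad\text{for every partition }\mathcal P.$$

*Proof idea.* Each neuron injects energy only inside a narrow cone of states, and the cones are disjoint. The vertex test therefore faces at most one harmful neuron at a time. A block certificate cannot see that neurons in different blocks exclude one another, so it faces one per block (App. B). □

**A two-neuron example.** Take
$$A=\begin{bmatrix}0.99&0\\0&0.99999\end{bmatrix},\qquad B=\frac1{100}\begin{bmatrix}0&2\\1&1\end{bmatrix},\qquad C=\begin{bmatrix}2&0\\-1&-1\end{bmatrix}.$$
Then $P=I$ is a vertex certificate at $\mu=0.9$. At $\mu=0.55$, conditions (3) hold for singletons with
$$u_1=(1,1),\qquad u_2=\sqrt{0.95}\,(1,-1),\qquad \Sigma=0.55\begin{bmatrix}1.9&50/1001\\50/1001&50\end{bmatrix}.$$
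The diagonal price is thus at least $18/11$, which already exceeds $\pi/2$.

## 5 Leaky networks

The systems in Theorem 3(ii) decay slowly. We now determine how slow the decay of a leaky network must be for a large price to occur.

For standard Gaussians $g,g'$ with correlation $t$, let
$$\kappa(t)=\mathbb E(gg')_+=\frac{\sqrt{1-t^2}+t\arccos(-t)}{\pi}.$$
This is the arc-cosine kernel (Cho & Saul, 2009). It is convex and increasing, with $\kappa(-1)=0$ and $\kappa(t)-\kappa(-t)=t$. For $0\le\rho<1$, define $r\in(-1,0]$, $\mu_*$ and $\vartheta(\rho)$ by
$$\mu_*=\frac{1-\rho}{\kappa(r)}=\frac{1+\rho}{\kappa(-r)},\qquad \vartheta(\rho)=\frac{1+r}{2\kappa(r)}. \tag{4}$$
Substituting $r=-\cos\theta$ gives
$$\vartheta(\rho)=\frac{\pi(1-\cos\theta)}{2(\sin\theta-\theta\cos\theta)},\qquad \tan\theta-\theta=\frac{\pi(1-\rho)}{2\rho},$$
with $\theta=\pi/2$ at $\rho=0$. Hence $\vartheta(0)=\pi/2$, and Taylor expansion gives
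$$\vartheta(\rho)\sim\Big(\frac{9\pi^2}{32(1-\rho)}\Big)^{1/3}\qquad(\rho\to1).$$
At $\rho=0.5$, $0.9$ and $0.99$, the values are approximately $1.97$, $3.21$ and $6.63$.

**Theorem 4 (Leak law).** *Let $0\le\rho<1$.*

*(i) If $P$ is a vertex certificate at $\mu$ and $\|A\|_P\le\rho$, then the same $P$ gives a diagonal certificate at $\mu/\vartheta(\rho)$. In particular, $A=\rho I$ implies $\bar\mu_{\rm vx}\le\vartheta(\rho)\bar\mu_{\rm diag}$.*

*(ii) For every $\varepsilon>0$ there are $c>0$ and arbitrarily wide networks with $A=\rho I$ on which every partition into blocks of size at most $cm$ has price at least $\vartheta(\rho)-\varepsilon$.*

*Proof idea.* An infeasible diagonal LMI yields jointly Gaussian states $x,y$. Evaluating (1) at $(x,y)$ and $(x,-y)$ gives two bounds, and (4) is their crossing point. Gaussian neurons whose input and output weights have correlation $r$ make both bounds asymptotically tight (App. C). □

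**Proposition 5 (Width and leak together).** *The supremum of the diagonal price over networks with $m$ neurons and $A=\rho I$ lies between*
$$\tfrac1{12}\min\{m,(1-\rho)^{-1/3}\}\quad\text{and}\quad\min\{m,\vartheta(\rho)\}.$$
*Two states suffice for the lower bound.*

## 6 Hardness of improving on the diagonal

Call an algorithm *$\alpha$-competitive* if it always returns a number in $[\bar\mu_{\rm vx}/\alpha,\ \bar\mu_{\rm lin}]$. Every sound test for the activation class respects the upper endpoint, because linear activations belong to the class. The diagonal margin lies in this interval with $\alpha=m$, and with $\alpha=\vartheta(\rho)$ on leaky networks.

**Theorem 6 (Both laws are computational thresholds).** *Fix $\varepsilon>0$.*

*(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is $m^{1-\varepsilon}$-competitive on leaky networks with $\rho$ part of the input.*

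*(ii) Fix a rational $\rho\in[0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is $(\vartheta(\rho)-\varepsilon)$-competitive on networks with $A=\rho I$.*

The proofs are in App. D. The same inapproximability follows for every margin between $\bar\mu_{\rm vx}$ and $\bar\mu_{\rm lin}$, including the Lur'e–Postnikov and absolute stability margins.

## 7 Conclusion and limitations

**What this means in practice.** With $A=0$, diagonal multipliers lose at most $\pi/2$ in slope range. With a small leak they can lose much more. In the worst case, no efficient replacement does better.

**Limitations and future work.** These results concern stability margins over the independent-slope abstraction. They do not predict the price on trained networks. Theorem 3 does not cover overlapping blocks, and Proposition 5 determines the joint dependence on $m$ and $\rho$ only up to an absolute constant.

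## References

Anonymous. The price of diagonal multipliers in neural network certificates. Submitted to ICLR, 2027.

A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 2002.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017. Numbering follows arXiv:1412.4413.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

U. Feige and D. Reichman. On the hardness of approximating Max-Satisfy. *Inform. Process. Lett.*, 2006.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.

J. W. Helton, I. Klep, S. McCullough, and M. Schweighofer. Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. *Mem. Amer. Math. Soc.*, 2019.

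A. Nemirovski. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems*, 1993.

B. Passer, O. Shalit, and B. Solel. Minimal and maximal matrix convex sets. *J. Funct. Anal.*, 2018.

C. W. Scherer. LPV control and full block multipliers. *Automatica*, 2001.

P. Skrzypczyk and D. Cavalcanti. Loss-tolerant Einstein–Podolsky–Rosen steering for arbitrary-dimensional states. *Phys. Rev. A*, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, G. Prakriya, and S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.

## A Guide to the proofs

Appendix B proves the width law, Appendix C the results on leaky networks, and Appendix D the hardness results. We first establish the two shared lemmas.

*Proof of Lemma 1.* The full-block S-procedure (Scherer, 2001, App. B, Theorem 8) gives the following. Suppose a quadratic form $Q$ is negative definite on $\{\xi:\Psi\xi\in\operatorname{im}[K;I]\}$ for every $K$ in a box. Then some form $\Pi$, positive definite on every $\operatorname{im}[K;I]$, makes $Q+\Pi\circ\Psi$ negative definite.

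Apply this to $Q=|Ax+Bf|_P^2-|x|_P^2$ and $\Psi(x,f)=(f,C^\top x)$. Setting $x=0$ gives $\Pi(f,0)\le0$, as in Anonymous (2027, App. B.4). □

*Proof of Lemma 2.* Suppose (2) holds at $\mu$.

*Step 1 (one block).* For $S\in\mathcal P$, take independent standard Gaussians $g_j$, $j\in S$, and an independent centred Gaussian $z$ with covariance $\Sigma-\sum_{j\in S}u_ju_j^\top$. Put
$$x=z+\sum_{j\in S}g_ju_j,\qquad f_j=\mu(c_j^\top u_j)g_j.$$
Then $(x,f_S)$ is a sum of independent centred vectors. Each satisfies $f_S=K_SC_S^\top x$ for a vertex gain, namely $0$ or $\mu e_je_j^\top$. Hence $\mathbb E\,\Pi_S\ge0$.

*Step 2 (glue the blocks).* The law of $x$ is $N(0,\Sigma)$ for every block. Draw $x$ once, then draw each $f_S$ from its conditional law. This preserves both $\mathbb E\,\Pi_S\ge0$ and $\mathbb E[f_jx]=\mu(c_j^\top u_j)u_j$.

*Step 3 (average).* We have
$$|Ax+Bf|_P^2-|x|_P^2\ge2x^\top P\big((A-I)x+Bf\big).$$
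The right side has nonnegative expectation by (3). This contradicts (2). □

## B Proof of the width law

*Proof of Theorem 3(i).* Let $q=|\mathcal P|$, and let $P$ be a vertex certificate at $\mu$. For each block $S$, it is also a vertex certificate at $\mu/q$ for the system $(A,qB_S,C_S)$. Lemma 1 supplies a form $\Pi_S$ for that system. By convexity,
$$|Ax+Bf|_P^2\le\frac1q\sum_S|Ax+qB_Sf_S|_P^2.$$
Thus the forms $\Pi_S/q$ satisfy (2) at $\mu/q$. The inequality is strict because $(x,f_S)\ne0$ for at least one block. □

*Proof of Theorem 3(ii).*

*Step 1 (the system).* Set $r_1=1$, $r_2=-1$, and $r_j=j$, $T_j=2$ for $j\ge3$. With $R=\sum_{j\ge3}2j$, set $T_1=T_2=(R+1)/\eta$. The open intervals with centres $r_j$ and radii $1/T_j$ are disjoint. Put $p_j=(-r_j,1)$ and
$$A=I-h\operatorname{diag}(1,\epsilon),\qquad b_j=h(e_1+T_jp_j),\qquad c_j=e_1-T_jp_j.$$
We choose $\epsilon>0$ in Step 3 and $h>0$ in Step 4.

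*Step 2 (weights).* Fix a partition with $q$ blocks. In each block containing neither neuron 1 nor neuron 2, give one neuron weight $w_j=1$. Give neurons 1 and 2 weight $1$ each if they lie in different blocks, and $1/2$ each otherwise. All other weights are zero.

Now $\sum_jw_j=q$ and $\sum_jw_jT_jr_j\in[0,R]$. Lowering either $w_1$ or $w_2$ by at most $\eta$ achieves
$$\sum_jw_jT_jr_j=\eta,\qquad\sum_jw_j\ge q-\eta,\qquad\sum_{j\in S}w_j\le1\quad(S\in\mathcal P).$$

*Step 3 (the obstruction).* Put $v_j=(1,r_j)$ and $u_j=\sqrt{w_j}\,v_j$, and note that $c_j^\top v_j=1$. The matrix
$$G=\operatorname{sym}\sum_jw_j(e_1+T_jp_j)v_j^\top$$
has $G_{11}\ge q-2\eta$ and $G_{22}=\eta$. For $\mu=1/(q-3\eta)$, set
$$\Sigma=\mu\begin{bmatrix}G_{11}&2G_{12}/(1+\epsilon)\\2G_{12}/(1+\epsilon)&\eta/\epsilon\end{bmatrix}.$$
The second condition in (3) holds with equality, for every $h$.

As $\epsilon\to0$, the matrix $\Sigma-\sum_{j\in S}u_ju_j^\top$ has a fixed positive first diagonal entry, bounded off-diagonal entries, and a second diagonal entry tending to $+\infty$. It is therefore positive definite for small $\epsilon$. There are finitely many partitions, so one $\epsilon$ serves them all. Lemma 2 gives the bound on $\bar\mu(\mathcal P)$.

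*Step 4 (the vertex certificate).* Write $A_K=I+hM_K$, where $M_K$ does not depend on $h$. For $k_j\in[0,1-\eta]$,
$$x^\top M_Kx=-x_1^2-\epsilon x_2^2+\sum_jk_j\big[x_1^2-T_j^2(x_2-r_jx_1)^2\big]\le-\eta x_1^2-\epsilon x_2^2,$$
because at most one bracket is positive. For small $h$, it follows that $\|A_K\|<1$ throughout the box. □

## C Proofs for leaky networks

### C.1 The upper bound

*Proof of Theorem 4(i).* Change coordinates so that $P=I$. Put $\nu=\mu/\vartheta(\rho)$ and $a=(1-\rho)/(1+\rho)$.

*Step 1 (a scalar inequality).* For $t\in[-1,1]$,
$$\frac{1+t}{2}\le\vartheta(\rho)\max\{\kappa(t),\,a\kappa(-t)\}. \tag{5}$$
For $t\ge r$, this holds because convexity makes $\kappa(t)/(1+t)$ nondecreasing. For $t\le r$, it holds because $a\kappa(-t)\ge a\kappa(-r)=\kappa(r)$.

*Step 2 (a Gaussian witness).* Suppose no diagonal multipliers work at $\nu$. Separate the convex set of left sides of (2) from the open cone of negative definite forms. This gives a nonzero covariance matrix, and hence a centred Gaussian $(x,f)$, with
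$$\mathbb E|Ax+Bf|^2\ge\mathbb E|x|^2,\qquad \mathbb E f_j^2\le\nu\,\mathbb E f_j\sigma_j,\qquad\sigma_j=c_j^\top x.$$
If $x=0$ then $f=0$, so we may normalize $\mathbb E|x|^2=1$.

Let $y$ be $Ax+Bf$ rescaled so that $\mathbb E|y|^2=1$. Put $\beta_j=b_j^\top y$ and $\tau=\mathbb E\,y^\top Ax\le\rho$. Let $s_j=\|\beta_j\|_{L^2}\|\sigma_j\|_{L^2}$, and write $\mathbb E\beta_j\sigma_j=s_jt_j$ with $|t_j|\le1$.

The constraint on $f_j$ says that $\|f_j-\nu\sigma_j/2\|_{L^2}\le\nu\|\sigma_j\|_{L^2}/2$. Therefore
$$0<1-\tau\le\sum_j\mathbb E\beta_jf_j\le\frac{\nu s(1+t)}2,\qquad s=\sum_js_j,\quad t=\frac1s\sum_js_jt_j. \tag{6}$$

*Step 3 (use the vertex certificate twice).* Apply (1) to $(x,\pm y)$ and take expectations. Since $\max_K\|A_K\|<1$, Jensen's inequality gives
$$\mu s\kappa(t)<1-\tau,\qquad\mu s\kappa(-t)<1+\tau\le(1-\tau)/a.$$
By (5), $\nu s(1+t)/2<1-\tau$. This contradicts (6). □

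### C.2 Sharpness

*Proof of Theorem 4(ii).* Take independent centred Gaussian vectors $z_j,z_j'\in\mathbb R^n$ with covariances $(1+r)I/2$ and $(1-r)I/2$. Set
$$b_j=(z_j+z_j')/m,\qquad c_j=z_j-z_j',\qquad u_j=z_j/|z_j|.$$

*Step 1 (concentration).* For each small $\delta>0$ there are an integer $L$ and $c>0$ such that, for $m=Ln$, the following hold with probability tending to one as $n\to\infty$:

- (a) $\sum_j((b_j^\top y)(c_j^\top x))_+\le\kappa(r\,x^\top y)+\delta$ for all unit $x,y$;
- (b) $\operatorname{sym}\sum_j(c_j^\top u_j)b_ju_j^\top\succeq\big(\frac{1+r}2-\delta\big)I$;
- (c) $\sum_{j\in S}u_ju_j^\top\preceq(1+\delta)I$ whenever $|S|\le cm$.

We use standard Bernstein, net and Gaussian matrix bounds (Vershynin, 2018). The sum in (a) has mean $\kappa(r\,x^\top y)$. By rotation invariance and a trace computation, the matrix in (b) has mean $(\frac{1+r}2-\frac{1-r}{2n})I$.

At fixed unit vectors, the sum in (a) and the quadratic form in (b) are averages of independent variables with uniformly bounded subexponential norms. For (b) this follows from
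$$|(c_j^\top u_j)(u_j^\top x)|\le|z_j^\top x|+|z_j'^\top u_j|.$$
A deviation of $\delta/10$ thus has probability $e^{-\Omega(\delta^2m)}$. With high probability $\|mB\|,\|C\|\le3\sqrt m$, which makes the sum in (a) $9$-Lipschitz in each argument. Nets of size $e^{O_\delta(n)}$ then give (a) and (b) for large $L$.

For (c), a standard Gaussian $n\times s$ matrix has norm above $\sqrt n+\sqrt s+\delta\sqrt n/10$ with probability at most $e^{-\delta^2n/200}$. There are at most $(e/c)^{cm}$ sets $S$, and the lengths $|z_j|$ concentrate uniformly. A union bound gives (c) for small $c$.

*Step 2 (the reference).* By (4), the convex function $\rho t+\mu_*\kappa(rt)$ equals $1$ at $t=\pm1$, so it is at most $1$ on $[-1,1]$. At $\mu=(1-\eta)\mu_*$, (1) and (a) give
$$\max_K\|A_K\|\le1-\eta(1-\rho)+\mu_*\delta<1$$
when $\delta$ is small compared with $\eta$.

*Step 3 (the blocks).* By (b) and (c), Lemma 2 applies with $\Sigma=(1+\delta)I$. Every partition with blocks of size at most $cm$ therefore satisfies
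$$\bar\mu(\mathcal P)\le\frac{(1-\rho)(1+\delta)}{(1+r)/2-\delta}.$$
As $\eta,\delta\to0$, the resulting lower bound on the price tends to $\vartheta(\rho)$. □

### C.3 Width and leak together

*Proof of Proposition 5.* Theorems 3 and 4 give the upper bound. Put $h=1-\rho$ and $N=\min\{m,\lfloor(2h)^{-1/3}\rfloor\}$. If $N<2$, the claimed lower bound is below one. Otherwise it suffices to obtain price $N/6$ with $N$ neurons, giving the remaining neurons zero weights.

Let $u_j=(\cos(\pi j/N),\sin(\pi j/N))$ for $j\le N$, and let $J$ be rotation by $\pi/2$. Set
$$b_j=h(I+2NJ)u_j,\qquad c_j=(I-2NJ)u_j.$$
Since $\sum_ju_ju_j^\top=(N/2)I$, Lemma 2 with $\Sigma=I$ gives $\bar\mu_{\rm diag}\le2/N$.

Now take $k_j\le1/3$. Write $\alpha_j=u_j^\top x$, $\beta_j=2N(Ju_j)^\top x$ and $f_j=k_j(\alpha_j-\beta_j)$. We have $\|B\|^2\le5h^2N^3/2$, $hN^3\le1/2$ and $\rho\ge15/16$. These give $|Bf|^2\le\rho h\sum_jk_j(\alpha_j^2+\beta_j^2)$, and so
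$$|A_Kx|^2\le\rho^2|x|^2+\rho h\sum_jk_j(3\alpha_j^2-\beta_j^2).$$
A positive summand requires $x$ to lie within angle $\sqrt3/(2N)$ of the line through $u_j$. The lines are $\pi/N$ apart, so at most one summand is positive. Thus $|A_Kx|^2\le\rho|x|^2$, and $\bar\mu_{\rm vx}\ge1/3$. □

## D Proofs of the hardness results

### D.1 Dependence on width

Given $N$ integer equations $a_j^\top u=a_{j0}$ in $u\in\mathbb Q^d$, let $\mathrm{OPT}$ be the largest number that hold simultaneously. Feige & Reichman (2006) show that, for each $\varepsilon>0$, it cannot be approximated within $N^{1-\varepsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We may assume that every $a_j\ne0$.

*Proof of Theorem 6(i).*

*Step 1 (precision).* Let $\Delta\ge1$ be an integer of polynomial bit length that bounds the absolute values of all minors of the augmented matrix. By Cramer's rule, a consistent subsystem has a solution with $|u|\le d\Delta$.

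An inconsistent subsystem has an integer combination, with coefficients bounded by $\Delta$, whose left side vanishes and whose right side does not. For every $u$, one of its residuals therefore has magnitude at least $1/T$, where $T=N\Delta$.

*Step 2 (the network).* Put $\ell_j=(-a_{j0},d\Delta a_j)\in\mathbb R^{1+d}$, with first coordinate indexed by $0$. Each equation gives two neurons,
$$b=h(e_0\pm T\ell_j),\qquad c=e_0\mp T\ell_j.$$
Take $A=(1-h)I$, where $h=1/(2\Gamma^2)$ and $\Gamma=1+\|C\|_F^2$.

*Step 3 (stability).* Both neurons satisfy $(b^\top x)(c^\top x)=h[x_0^2-T^2(\ell_j^\top x)^2]$. By Step 1, the equations for which this is positive form a consistent subsystem.

Write $A_K=I+hM_K$. For $\mu=1/(4\,\mathrm{OPT})$ we obtain $x^\top M_Kx\le-|x|^2/2$ and $\|M_K\|\le\Gamma$. Hence $\|A_K\|^2\le1-h+h^2\Gamma^2<1$.

*Step 4 (instability).* Give gain $1/\mathrm{OPT}$ to both neurons of each equation in an optimal subsystem $S$, and gain zero to the rest. Then
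$$A_K=(1-h)I+\frac{2h}{\mathrm{OPT}}\sum_{j\in S}\big(e_0e_0^\top-T^2\ell_j\ell_j^\top\big)$$
is symmetric. For the solution $u$ from Step 1, its Rayleigh quotient at $(1,u/(d\Delta))$ is at least one. Therefore
$$\frac1{4\,\mathrm{OPT}}\le\bar\mu_{\rm vx}\le\bar\mu_{\rm lin}\le\frac1{\mathrm{OPT}}.$$
An $m^{1-\varepsilon}$-competitive algorithm would approximate $\mathrm{OPT}$ within $4(2N)^{1-\varepsilon}$, which is at most $N^{1-\varepsilon/2}$ for large $N$. □

### D.2 Fixed leak

The first lemma is the content of Theorem 2.1 and the proof of Lemma 3.6 in Briët et al. (2017). It uses their subspace (6), with their parameters $\varepsilon$ and $\beta$ both set to $\delta$.

**Lemma 7 (Label-cover subspaces).** *For every $0<\delta<1$ there is $n$ such that, given a finite set $V$ and a rational subspace $\mathcal X\subseteq(\mathbb R^n)^V$, it is NP-hard to distinguish:*

- *YES: some $x\in\mathcal X$ has every $x_v$ equal to a standard basis vector.*
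- *NO: for every $x\in\mathcal X$, fewer than $\delta^2|V|$ vertices satisfy both $\|x_v\|_\infty\ge\delta$ and $|x_v|\le1/\delta$.*

Let $\psi(t)=\kappa(t)+\kappa(-t)=\mathbb E|gg'|$. With $r$ from (4),
$$\mu_*\psi(r)=2,\qquad\mu_*r=-2\rho,\qquad\psi(r)\ge|r|. \tag{7}$$
Put $d=\sqrt{1-r^2}$, $\lambda=\sqrt{(1+d)/2}$ and $\lambda'=-\sqrt{(1-d)/2}$, so that $2\lambda\lambda'=r$. For pairs $(X,Y)$ and $(X',Y')$, define
$$\beta=\lambda Y+\lambda'Y',\qquad\sigma=\lambda'X+\lambda X'. \tag{8}$$
Let $\tilde\beta,\tilde\sigma$ be obtained by exchanging the two pairs.

**Lemma 8 (Unequal variances do not help).** *If $(X,Y)$ and $(X',Y')$ are independent centred Gaussian pairs, then*
$$\tfrac12\,\mathbb E\big(|\beta\sigma|+|\tilde\beta\tilde\sigma|\big)\le\frac{\psi(r)}4\,\mathbb E\big(X^2+Y^2+X'^2+Y'^2\big).$$

*Proof.* Consider a centred Gaussian pair with covariance $c$ whose standard deviations have product $S$. Its mean absolute product is
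$$\Phi(c,S)=\frac2\pi\Big(\sqrt{S^2-c^2}+c\arcsin\frac cS\Big),\qquad \partial_c\Phi=\frac2\pi\arcsin\frac cS,\qquad\partial_S\Phi=\frac2\pi\frac{\sqrt{S^2-c^2}}S.$$

*Step 1 (normalize).* By homogeneity and the AM–GM inequality, we may assume that $(Y,Y')$ and $(X,X')$ have standard deviations $\sqrt2(\cos\alpha,\sin\alpha)$ and $\sqrt2(\cos\alpha',\sin\alpha')$, with $\alpha,\alpha'\in[0,\pi/2]$.

Put $s=|\sin(\alpha-\alpha')|$ and $c=|r|\sqrt{1-s^2}$. Both $(\beta,\sigma)$ and $(\tilde\beta,\tilde\sigma)$ have covariance at most $c$ in absolute value. By Lagrange's identity, their values of $S^2$ are
$$c^2+\big(d\sin(\alpha+\alpha')\pm s\big)^2.$$

*Step 2 (reduce to one variable).* The function $D\mapsto\Phi(c,\sqrt{c^2+D^2})$ is even and convex, since its derivative is $\frac2\pi D|D|/(c^2+D^2)$. Replacing $\sin(\alpha+\alpha')$ by $1$ can therefore only increase the sum of the two terms. Since $c^2+(d\pm s)^2=(1\pm ds)^2$,
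$$\mathbb E\big(|\beta\sigma|+|\tilde\beta\tilde\sigma|\big)\le F(s):=\Phi(c,1+ds)+\Phi(c,1-ds).$$

*Step 3 (differentiate).* If $r=0$, then $F$ is constant. Otherwise, for $0<s<1$,
$$\frac\pi2F'(s)=-\frac{r^2s}{c}\Big[\arcsin\frac c{1+ds}+\arcsin\frac c{1-ds}\Big]+d\Big[\frac{d+s}{1+ds}-\frac{|d-s|}{1-ds}\Big].$$
Using $\arcsin t\ge t$ and $|d-s|\ge d-s$, the right side is at most $2r^2s(d-1)/(1-d^2s^2)\le0$. Hence $F(s)\le F(0)=2\psi(r)$. □

*Proof of Theorem 6(ii).* Fix a small $\eta>0$. We apply Lemma 7 with $\delta$ sufficiently small in terms of $\eta$ and $\rho$.

*Step 1 (the network).* Give $\mathcal X$ the inner product $\langle x,y\rangle=\mathbb E_v\,x_v^\top y_v$. Let $\omega=(v,\xi)$ and $\omega'=(v',\xi')$ be independent and uniform on $V\times\{\pm1\}^n$. For $x,y\in\mathcal X$, put
$$X=\xi^\top x_v,\quad Y=\xi^\top y_v,\quad X'=\xi'^\top x_{v'},\quad Y'=\xi'^\top y_{v'},$$
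and define $\beta,\sigma$ by (8). Take one neuron for each pair $(\omega,\omega')$, so that
$$\langle y,A_Kx\rangle=\rho\langle y,x\rangle+\mathbb E[k(\omega,\omega')\beta\sigma].$$
This is a leaky network on $\mathcal X$. It has polynomial size because $n$ is constant. Note that $\mathbb E\beta\sigma=r\langle x,y\rangle$.

*Step 2 (YES instances).* For the vector $x$ in Lemma 7, $X$ and $X'$ are independent signs. Set $k=\nu$ where $X=X'$, and $k=0$ elsewhere. This choice is invariant under exchanging $\omega$ and $\omega'$, so $A_K$ is self-adjoint. Its Rayleigh quotient at $x$ is $\rho+\nu(1+r)/2$. Thus
$$\bar\mu_{\rm lin}\le\frac{2(1-\rho)}{1+r}=\frac{\mu_*}{\vartheta(\rho)}.$$

*Step 3 (NO instances, exceptional vertices).* Fix unit $x,y\in\mathcal X$. Let $E$ be the set of vertices where $\|x_v\|_\infty\ge\delta$ or $\|y_v\|_\infty\ge\delta$. Lemma 7 and Markov's inequality give $|E|\le4\delta^2|V|$.

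Put $w_v=(|x_v|^2+|y_v|^2)/2$ and $p=\mathbb E[w_v\mathbf 1_{v\in E}]$. Expand
$$\beta\sigma=\tfrac r2(XY+X'Y')+\lambda^2YX'+\lambda'^2Y'X.$$
On the event $v\in E$, the $XY$ term contributes at most $|r|p/2$ to $\mathbb E|\beta\sigma|$. The other terms contribute $O(\delta)$, by independence and Cauchy–Schwarz. The event $v'\in E$ is handled in the same way. Together they contribute at most $|r|p+O(\delta)$.

*Step 4 (NO instances, remaining vertices).* Given $v,v'\notin E$, the vector $(\beta,\sigma)$ is a sum of independent signs times vectors of length at most $2\delta$. Replacing the signs by Gaussians changes $\mathbb E|\beta\sigma|$ by $o(1)(1+w_v+w_{v'})$, uniformly as $\delta\to0$.

To verify the uniformity, divide the vector by $(1+w_v+w_{v'})^{1/2}$. Any sequence of counterexamples has a subsequence with convergent covariances. Along it, Lindeberg's theorem and bounded fourth moments give the two expectations the same limit.

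The event $v,v'\notin E$ is symmetric in $v,v'$, so Lemma 8 bounds its contribution by $\psi(r)(1-p)+o(1)$. Adding Step 3 and using $|r|\le\psi(r)$ gives
$$\mathbb E|\beta\sigma|\le\psi(r)+o(1).$$
At $\mu=(1-\eta)\mu_*$, (1) and (7) now yield
$$\langle y,A_Kx\rangle\le\rho\langle x,y\rangle+\frac\mu2\big(r\langle x,y\rangle+\mathbb E|\beta\sigma|\big)\le1-\eta(1-\rho)+o(1).$$
For small $\delta$, the inner product is therefore a vertex certificate, and $\bar\mu_{\rm vx}\ge(1-\eta)\mu_*$.

*Step 5 (rational data).* Replace $\lambda,\lambda'$ by sufficiently close rationals and use a rational basis of $\mathcal X$. The map $x\mapsto X$ is an isometry into $L^2$. For bounded gains, the replacement thus changes $A_K$ by an arbitrarily small amount in norm, uniformly over instances. It also preserves the self-adjointness in Step 2.

It is consequently NP-hard to distinguish $\bar\mu_{\rm lin}\le(1+\eta)\mu_*/\vartheta(\rho)$ from $\bar\mu_{\rm vx}\ge(1-\eta)\mu_*$. For small $\eta$, a $(\vartheta(\rho)-\varepsilon)$-competitive algorithm would distinguish these cases. □
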